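# Data-driven harmonic output regulation of a class of nonlinear systems with unknown period

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies harmonic output regulation from data when neither the period nor the waveform of the exogenous signal is known. The plant is linear in a known library of globally Lipschitz functions, and its state and regulation error are measured exactly during operation. The dataset must satisfy a rank condition, and may contain bounded noise and a bounded number of sinusoids of unknown frequencies. If finitely many data-dependent semidefinite programs are feasible, one finite-dimensional hybrid controller serves every continuous signal with a period in a prescribed compact range. From any initial state, the controller finds a period of the signal, and the error converges exponentially to a periodic function whose mean and first $\ell$ harmonics vanish. Suitable programs are feasible whenever the known-period program is feasible at each period in the range. For noise-free data, under a contractibility and a frequency-domain condition, the error bound tends to zero as $\ell$ grows.

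*Keywords:* Data-driven control, nonlinear systems, output regulation, unknown period

## 1. Introduction

Contractive systems respond to a periodic input with a periodic steady state, and contractivity can be enforced from data [2]. Hu, De Persis, Simpson-Porco and Tesi [1] combined these facts with an internal model made of an integrator and $\ell$ oscillators. Their main theorem states that a feasible data-dependent semidefinite program (SDP) yields a controller that removes the mean and the first $\ell$ harmonics from the steady-state error, for all initial conditions.

That theorem uses the exosystem twice. Its frequencies are needed to filter the exogenous signal out of the dataset, and its period is needed to tune the oscillators. Filtering with unknown frequencies is left open in [1], as is making the error arbitrarily small. Later nonlinear data-driven designs also rely on known frequencies. Liu and Guo [3] obtain asymptotic regulation when the nonlinearities can be cancelled and the plant can be made incrementally passive. Li, Liu, Wang and Xie [4] allow noisy data and incommensurate frequencies.

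In this note, we show that the conclusion of [1] can be reached without knowing the frequencies, either in the experiment or in operation. In operation, the exogenous signal is any unmeasured continuous function with a period in a given compact range.

Unknown frequencies have been treated in other settings. There are adaptive regulators for linear plants [5, 6], and for minimum-phase nonlinear plants whose steady-state input has finitely many harmonics [7]. In repetitive and learning control, the period has been identified from a measured periodic signal [8, 9], or found in discrete time by a switching search [10]. Harmonic regulation with a known period was developed by Astolfi, Praly and Marconi, who make the error arbitrarily small for small signals [11] and for minimum-phase plants [12]. We are not aware of a global result for the plants of [1] with unknown period.

Our main contribution is a rule for tuning the period. Entrainment [13] provides a computable bound on the distance between two states one true period apart. The estimate is moved to the first time, not earlier than its current value, at which the state returns within this bound. Discarding candidates that contradict the measurements is the idea of unfalsified control [14]. Here it makes the estimate monotone, and monotonicity yields exponential convergence without slow adaptation and without restrictions on the size of the signal (Theorem 1).

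We also extend the filtering lemma of [1] to unknown frequencies, under a rank condition (Lemma 1). For noise-free data and under Assumption 3 below, which admits non-minimum-phase plants, the constant in the error bound is independent of $\ell$ and of the period (Theorem 2). We do not treat measurement noise during operation, nor the non-periodic signals of [3, 4].

*Outline.* Section 2 states the problem and Section 3 treats the dataset. The regulator and the main theorem are in Section 4. Section 5 concerns noise-free data and contains two examples. Three technical proofs are collected in the appendices.

## 2. Systems of interest and the regulation problem with unknown period

The plant is
$$
\dot x=AZ(x)+Bu+w_x,\qquad e=CZ(x)+w_e, \tag{1}
$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $e\in\mathbb R^p$ and $Z(x)=\operatorname{col}(x,Q(x))\in\mathbb R^q$. The matrices $A,B,C$ are unknown. The controller measures $x$ and $e$, but not $w=\operatorname{col}(w_x,w_e)$. As in [1], $Q$ is known and continuously differentiable, and $\frac{\partial Q}{\partial x}^{\!\top}\frac{\partial Q}{\partial x}\preceq RR^\top$ on $\mathbb R^n$ for a known matrix $R$. Hence
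$$
|Q(x)-Q(x')|\le|R^\top(x-x')|\qquad\text{for all }x,x'. \tag{2}
$$

The designer chooses a set $\mathcal D=\mathcal D_1\cup\dots\cup\mathcal D_J$ of candidate periods. The *cells* $\mathcal D_i=[D_i^-,D_i^+]\subset(0,\infty)$ satisfy $D_i^+\le D_{i+1}^-$, and typically partition an interval. We write $D_{\min}=D_1^-$ and $D_{\max}=D_J^+$.

**Assumption 1.** During operation, $w:\mathbb R\to\mathbb R^{n+p}$ is continuous and has a period in $\mathcal D$.

We use the internal model of [1], with an adjustable period $\tau$:
$$
\dot\eta=\omega\Phi\eta+Ge,\qquad\omega=2\pi/\tau, \tag{3}
$$
$$
\Phi=I_p\otimes\operatorname{block.diag}(0,\Omega,2\Omega,\dots,\ell\Omega),\quad
\Omega=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad
G=I_p\otimes\operatorname{col}(1,0,1,\dots,0,1).
$$
The matrix $\Phi$ is skew-symmetric with eigenvalues $\mathrm ik$, $|k|\le\ell$. The matrix $G^\top$ maps each of its eigenspaces bijectively onto $\mathbb C^p$.

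The problem is to design from data a feedback and a tuning rule for $\tau$ with the following property. For every $w$ as in Assumption 1, all solutions are bounded and $e$ converges to a periodic signal whose Fourier coefficients of order at most $\ell$ vanish.

No fixed $\tau$ and fixed gain can serve an interval of periods. Already for a linear plant, the closed-loop transfer matrix from $w_e$ to $e$ is rational and tends to $I$ at infinity, so it vanishes at only finitely many frequencies.

Below, $\|\cdot\|$ is the spectral norm, $\operatorname{He}(X)=X+X^\top$, and $\|f\|_D=\big(\frac1D\int_0^D|f|^2dt\big)^{1/2}$.

## 3. The dataset and a frequency-independent representation

Set
$$
\Theta=\begin{bmatrix}A&B\\C&0\end{bmatrix},\qquad\xi=\begin{bmatrix}Z(x)\\u\end{bmatrix}.
$$
An experiment with sampling time $h$ provides, for $k=-\delta,\dots,T-1$, the samples $\xi_k=\xi(kh)$ and noisy samples $y_k$ of $\operatorname{col}(\dot x,e)$:
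$$
y_k=\Theta\xi_k+w^0(kh)+v_k. \tag{4}
$$
Here $v_k$ is noise and $w^0$ is the exogenous signal during the experiment. It need not be related to the signal met in operation.

**Assumption 2.** The signal $w^0$ is a linear output of a real exosystem $\dot\varsigma=S\varsigma$. The spectrum of $S$ lies on the imaginary axis and its minimal polynomial has degree at most $\delta$. Moreover, $\|[v_{-\delta}\ \cdots\ v_{T-1}]\|\le\nu$. Only $\delta$ and $\nu$ are known.

For $l=0,\dots,\delta$, let $\Xi_l=[\xi_{-l}\ \cdots\ \xi_{T-1-l}]$, and form $\mathcal Y_l$ from the $y_k$ in the same way. In [1] the exogenous signal is removed by a matrix of sampled sinusoids. We replace that matrix by the past of the dataset, a device familiar from subspace identification [15]:
$$
M=\operatorname{col}(\Xi_1,\mathcal Y_1,\dots,\Xi_\delta,\mathcal Y_\delta).
$$
Let $\Pi$ be the orthogonal projector onto $\ker M$, and let $\Psi=\Xi_0\Pi\Xi_0^\top$.

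**Lemma 1.** *Let Assumption 2 hold and let $\Psi\succ0$. Define*
$$
\Theta_0=\mathcal Y_0\Pi\Xi_0^\top\Psi^{-1},\qquad\Lambda=2^\delta\nu\,\Psi^{-1/2}.
$$
*Then*
$$
|(\Theta-\Theta_0)\xi|\le|\Lambda\xi|\qquad\text{for all }\xi\in\mathbb R^{q+m}. \tag{5}
$$

*Proof.* See Appendix A. ∎

The lemma needs no bound on the amplitudes or the frequencies of $w^0$. If $S$ happens to be known, one can use the matrix $\mathcal M$ of [1] in place of $M$ and omit the factor $2^\delta$. The results below use the data only through (5).

The condition $\Psi\succ0$ can be checked on the data. It is attainable when $\nu=0$, the sampled values of $(x,u)$ can be assigned freely, and $1,Z_1,\dots,Z_q$ are linearly independent (Appendix A).

## 4. Data-based design of a self-tuning harmonic regulator

Let $\chi=\operatorname{col}(x,\eta)$, $E=[I_n\ 0]$, $\mathcal S=\operatorname{block.diag}(0_n,\Phi)$ and $\mathcal G=\operatorname{block.diag}(I_n,G)$. Then (1), (3) read
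$$
\dot\chi=\omega\mathcal S\chi+\mathcal G(\Theta\xi+w).
$$
We first design one feedback for each cell, and then the rule that selects $\tau$.

### 4.1. The feedback gains

Fix $\kappa>0$, let $\Theta_e$ consist of the last $p$ rows of $\Theta_0$, and set
$$
\Gamma=\operatorname{col}\big((1+\kappa)\Lambda,\ \kappa\Theta_e\big),\qquad\gamma=(1+1/\kappa)^2.
$$
The decision variables are a symmetric matrix $P$, matrices $Y$ and $K_Q$, and a scalar $\beta$. With $X_1=\operatorname{col}(EP,0,Y)$ and $X_2=\operatorname{col}(0,I_{q-n},K_Q)$, define the symmetric matrix
$$
\mathcal L(\tau)=\begin{bmatrix}
\operatorname{He}(\omega\mathcal SP+\mathcal G\Theta_0X_1)+\beta\mathcal G\mathcal G^\top&\mathcal G\Theta_0X_2&PE^\top R&X_1^\top\Gamma^\top\\
\star&-I&0&X_2^\top\Gamma^\top\\
\star&\star&-I&0\\
\star&\star&\star&-\beta I
\end{bmatrix}.
$$
This is the contraction inequality of [1], with a multiplier for the noise as in [4, 16] and a performance term. The SDP of cell $i$ is
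$$
P\succ0,\qquad\mathcal L(D_i^-)\prec0,\qquad\mathcal L(D_i^+)\prec0. \tag{6}
$$
Different cells have independent variables. A solution defines the feedback
$$
u=YP^{-1}\chi+K_QQ(x), \tag{7}
$$
whose closed loop we write as $\dot\chi=F_i(\chi,\tau)+\mathcal Gw$. It also defines the norm $|\chi|_i=(\chi^\top P^{-1}\chi)^{1/2}$ and the rate $\lambda_i=\alpha/(2\|P\|)$, where $\alpha>0$ satisfies $\mathcal L(D_i^\pm)\preceq-\alpha I$.

**Proposition 1.** *Let (5) and (6) hold, and let $\tau\in\mathcal D_i$.*

*(i) For all $\chi,\chi'$,*
$$
(\chi-\chi')^\top P^{-1}\big(F_i(\chi,\tau)-F_i(\chi',\tau)\big)\le-\lambda_i|\chi-\chi'|_i^2.
$$

*(ii) Two $D$-periodic closed-loop solutions, with continuous $D$-periodic inputs $w,w'$, have errors satisfying $\|e-e'\|_D\le\gamma\|w-w'\|_D$.*

*Proof.* Since $\mathcal L$ is affine in $\omega$, we have $\mathcal L(\tau)\preceq-\alpha I$. Let $\Delta$ denote the difference between unprimed and primed quantities. Put $\zeta=P^{-1}\Delta\chi$ and $d=\Delta Q$, so that $\Delta\xi=X_1\zeta+X_2d$.

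Evaluate the quadratic form of $\mathcal L(\tau)$ at $\operatorname{col}(\zeta,d,R^\top\Delta x,\beta^{-1}\Gamma\Delta\xi)$. Using (2) and $2\zeta^\top\mathcal Gr\le\beta|\mathcal G^\top\zeta|^2+\beta^{-1}|r|^2$, we obtain for every $r\in\mathbb R^{n+p}$
$$
2\zeta^\top\big(\omega\mathcal S\Delta\chi+\mathcal G(\Theta_0\Delta\xi+r)\big)\le-2\lambda_i|\Delta\chi|_i^2+\beta^{-1}\big(|r|^2-|\Gamma\Delta\xi|^2\big). \tag{8}
$$
For (i), take $r=(\Theta-\Theta_0)\Delta\xi$ and use (5).

For (ii), take $r=(\Theta-\Theta_0)\Delta\xi+\Delta w$. The left side of (8) is then the derivative of $|\Delta\chi|_i^2$, and integration over a period gives $\|\Gamma\Delta\xi\|_D\le\|r\|_D$. By (5),
$$
\|r\|_D\le\frac{\|r\|_D}{1+\kappa}+\|\Delta w\|_D,
$$
so $\|r\|_D\le(1+1/\kappa)\|\Delta w\|_D$. Finally, $\Delta e$ is the sum of $\Theta_e\Delta\xi$ and the last $p$ entries of $r$. Hence $\|\Delta e\|_D\le(1+1/\kappa)\|r\|_D$. ∎

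We use (i) in the following form. If $\tau(t)\in\mathcal D_i$ is piecewise constant and $\Delta\dot\chi=F_i(\chi,\tau(t))-F_i(\chi',\tau(t))+f(t)$, then for $t\ge t'$
$$
|\Delta\chi(t)|_i\le\mathrm e^{-\lambda_i(t-t')}|\Delta\chi(t')|_i+\int_{t'}^t\mathrm e^{-\lambda_i(t-s)}|f(s)|_i\,ds. \tag{9}
$$
For constant $\tau$ and periodic $w$, the map that advances the state by one period is therefore a contraction, and a periodic solution exists. By (9) it is the only solution bounded on $\mathbb R$, so it inherits every period of $w$. This holds *even if $\tau$ is not a period of $w$*.

The next result shows that covering an interval requires no more than being able to treat each of its periods separately.

**Proposition 2.** *Fix $\ell$ and a compact interval $\mathcal D\subset(0,\infty)$. The following are equivalent:*

*(a) for each $\tau\in\mathcal D$, the inequalities $P\succ0$, $\mathcal L(\tau)\prec0$ are solvable with $\kappa=0$;*

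*(b) the programs (6) are feasible for all sufficiently small $\kappa>0$ and all sufficiently fine partitions of $\mathcal D$.*

*If (5) holds with $\Lambda=0$, the condition in (a) holds at $\tau$ whenever the SDP [1, (21)] is feasible for the same plant, the same $R$ and the internal model (3).*

*Proof.* A solution at $(\tau,0)$ remains a solution on a neighbourhood of that point in the $(\tau,\kappa)$-plane. A finite subcover and its Lebesgue number give (b). Conversely, $\mathcal L$ is affine in $\omega$, and after a Schur complement $\kappa$ enters only through $\Gamma^\top\Gamma$, which is nondecreasing in $\kappa$. Thus (b) implies (a).

For the last claim take, in the notation of [1], $P=\mathcal P_1$, $Y=U_0\mathcal Y_1$ and $K_Q=U_0\mathcal G_2$. By [1, Corollary 1], the Schur complement of [1, (21b)] gives
$$
\operatorname{He}(\omega\mathcal SP+\mathcal G\Theta X_1)+\mathcal G\Theta X_2(\mathcal G\Theta X_2)^\top+PE^\top RR^\top EP\prec0.
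$$
Since $\Theta_0=\Theta$ and $\Gamma=0$, we get $\mathcal L(\tau)\prec0$ for small $\beta>0$. ∎

### 4.2. The tuning rule and the main result

Time is divided into cycles $[T_j,T_{j+1})$, where $T_j=jH$ and $H=3D_{\max}$. During cycle $j$, the regulator (3), (7) runs with a constant period $\tau_j\in\mathcal D$ and with the gains of the cell $i_j=\min\{i:\tau_j\in\mathcal D_i\}$. We write $\omega_j=2\pi/\tau_j$. A cycle is *fresh* if $i_j\ne i_{j-1}$ or if it follows a restart, as defined below. Each cycle has two stages.

*Tolerance.* In a fresh cycle, set
$$
\rho_j=\max_{0\le s\le D_{\max}}|\chi(T_j+s)-\chi(T_j)|_{i_j}. \tag{10}
$$
Otherwise, set
$$
\rho_j=\mathrm e^{-\lambda_{i_j}H}\rho_{j-1}+D_{\max}(\omega_{j-1}-\omega_j)\max_{0\le s\le D_{\max}}|\mathcal S\chi(T_j+s)|_{i_j}. \tag{11}
$$

*Return.* Let $\sigma_j$ be the fractional part of $\sqrt2\,j^2$. Store the state at the time $t_j=T_j+(1+\sigma_j)D_{\max}$, and set
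$$
\tau_{j+1}=\min\big\{s\in\mathcal D:\ s\ge\tau_j,\ \ |\chi(t_j+s)-\chi(t_j)|_{i_j}\le\rho_j\big\}. \tag{12}
$$
If this compact set is empty, *restart* by setting $\tau_{j+1}=D_{\min}$.

Any $\tau_0\in\mathcal D$ and $\rho_0\ge0$ are allowed. The *standard initialization* takes $\tau_0=D_{\min}$ and declares cycle $0$ fresh.

The rule is causal, since $T_j+D_{\max}\le t_j<T_{j+1}-D_{\max}$. It needs no delay line. It stores one value of $\chi$ and a fixed number of scalars, among them a timer, a running maximum, and $\sigma_j$, whose second difference is $2\sqrt2$ modulo one.

The first lemma compares the tolerance with the mismatch over a true period. The second says that the times $t_j$ explore every phase of the signal.

**Lemma 2.** *Let (5) hold and let (6) hold in every cell. Let $w$ be continuous with period $D\in\mathcal D$, and put $\varphi_j=|\chi(T_j+D)-\chi(T_j)|_{i_j}$. Then*
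$$
|\chi(t_j+D)-\chi(t_j)|_{i_j}\le\varphi_j. \tag{13}
$$
*In a fresh cycle $\varphi_j\le\rho_j$. In any other cycle $j\ge1$,*
$$
\varphi_j-\rho_j\le\mathrm e^{-\lambda_{i_j}H}(\varphi_{j-1}-\rho_{j-1}). \tag{14}
$$

*Proof.* The interval $[T_j,T_{j+1}-D]$ contains $t_j$. On it, $\chi$ and $\chi(\cdot+D)$ solve the same equation, so (9) gives (13). The claim on fresh cycles follows from (10).

If cycle $j$ is not fresh, it has the same gains as cycle $j-1$, and $\omega_j\le\omega_{j-1}$. On $[T_{j-1},T_j]$, the function $\chi(\cdot+D)$ solves the equation of cycle $j-1$ up to the term $(\omega_j-\omega_{j-1})\mathcal S\chi(t+D)$, which is present only for $t\ge T_j-D$. By (9), $\varphi_j$ is at most the right side of (11) with $\varphi_{j-1}$ in place of $\rho_{j-1}$. This is (14). ∎

**Lemma 3.** *Let $0<D\le D_{\max}$ and let $U$ be a nonempty open interval. There is $N$ such that any $N$ consecutive indices include one with $t_j\in U+D\mathbb Z$.*

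*Proof.* See Appendix B. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\Psi\succ0$, and let (6) be feasible in every cell. Then, for every $\chi(0)$, $\tau_0\in\mathcal D$ and $\rho_0\ge0$, the closed loop (1), (3), (7), (10)–(12) has the following properties.*

*(i) The solution is bounded, at most one restart occurs, and $\tau_j$ converges to a period $D\in\mathcal D$ of $w$. With the standard initialization there is no restart, and $D$ is the smallest period of $w$ in $\mathcal D$.*

*(ii) $\chi$ and $e$ converge exponentially to $D$-periodic signals $\chi_*$ and $e_*$. If $w$ is not constant, $\tau_j$ also converges exponentially. The constants in these estimates may depend on $w$ and on the initial condition.*

*(iii) $\int_0^De_*(t)\,\mathrm e^{-2\pi\mathrm ikt/D}dt=0$ for $|k|\le\ell$.*

*(iv) The steady-state error satisfies*
$$
\|e_*\|_D\le\gamma\max_{0\le s\le D/(\ell+1)}\|w(\cdot+s)-w\|_D. \tag{15}
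$$
*If $w$ is absolutely continuous and $\|\dot w\|_D<\infty$, then also*
$$
\|e_*\|_D\le\frac{\gamma D\|\dot w\|_D}{2\pi(\ell+1)},\qquad
\max_t|e_*(t)|\le\frac{\gamma D\|\dot w\|_D}{\pi\sqrt{2\ell+1}}. \tag{16}
$$

*Proof.* The vector fields $F_i$ are globally Lipschitz in $\chi$, uniformly in $\tau$, so the solution exists for all $t\ge0$. Let $D_0$ be the smallest period of $w$ in $\mathcal D$.

*Step 1: the estimate converges.* Suppose that some cycle is fresh and has $\tau_j=D_{\min}$. By Lemma 2 with $D=D_0$, we have $\varphi_j\le\rho_j$ from that cycle on. By (13) and induction, $D_0$ belongs to the set in (12) in this and all later cycles. Hence no further restart occurs and $\tau_j\le D_0$. This applies after the first restart, and from the beginning under the standard initialization.

In every case, $\tau_j$ is eventually nondecreasing. Call its limit $D$, and put $g_j=D-\tau_j$. There are $j_0$ and $i$ such that $i_j=i$ for $j\ge j_0$ and no cycle after $j_0$ is fresh. Since $\mathcal D_i$ is closed, $D\in\mathcal D_i$.

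Let $\chi_*$ be the $D_0$-periodic solution of $\dot\chi=F_i(\chi,D)+\mathcal Gw$. For $t\ge T_{j_0}$, inequality (9) applies to $\chi-\chi_*$ with
$$
f(t)=(\omega_j-2\pi/D)\,\mathcal S\chi_*(t),\qquad t\in[T_j,T_{j+1}). \tag{17}
$$
As $f\to0$, we get $\chi-\chi_*\to0$, and then $\dot\chi-\dot\chi_*\to0$ from the differential equations. In particular, $\chi$ is bounded. With $\theta=\mathrm e^{-\lambda_iH}$, (11) now gives a constant $b>0$ such that
$$
\rho_{j+1}\le\theta\rho_j+b(g_j-g_{j+1}),\qquad j\ge j_0. \tag{18}
$$
Therefore $\rho_j\to0$.

*Step 2: the limit is a period of $w$.* By (12), $\chi(t_j+\tau_{j+1})-\chi(t_j)\to0$. Since $\chi_*$ is uniformly continuous, $\chi_*(t_j+D)-\chi_*(t_j)\to0$. The function $t\mapsto\chi_*(t+D)-\chi_*(t)$ is continuous and $D_0$-periodic, so Lemma 3 forces it to vanish identically. Thus $\mathcal Gw=\dot\chi_*-F_i(\chi_*,D)$ is $D$-periodic. As $\mathcal G$ is injective, so is $w$. This proves (i).

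*Step 3: the convergence is exponential.* Put $e_*=CZ(x_*)+w_e$. If $w$ is constant, so is $\chi_*$. The integrator rows of (3) then give $e_*=0$, whence $\Phi\eta_*=0$. So $f=0$ in (17), and (9) gives exponential convergence.

Suppose that $w$ is not constant. Then neither is $\chi_*$. Choose $t^\circ$, $a>0$ and $\epsilon>0$ such that
$$
|\dot\chi_*(t^\circ)|_i=3a,\qquad|\dot\chi_*(t)-\dot\chi_*(t^\circ)|_i\le a\quad\text{for }|t-t^\circ|\le2\epsilon.
$$
Call $j$ *good* if $t_j\in(t^\circ-\epsilon,t^\circ+\epsilon)+D\mathbb Z$. For large good $j$, the derivative $\dot\chi$ stays within $2a$ of $\dot\chi_*(t^\circ)$ on $[t_j+\tau_{j+1},t_j+D]$. By Step 2, Lemma 2 applies with the period $D$. Hence (12) and (13) give
$$
a\,g_{j+1}\le|\chi(t_j+D)-\chi(t_j+\tau_{j+1})|_i\le\varphi_j+\rho_j. \tag{19}
$$

Put $\bar\rho_j=\rho_j+\theta^{j-j_0}\varphi_{j_0}$. Then $\varphi_j\le\bar\rho_j$ by (14), and $\bar\rho_j$ also satisfies (18). The nonnegative sequence $W_j=\bar\rho_j+bg_j$ therefore obeys
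$$
W_{j+1}\le W_j-(1-\theta)\bar\rho_j. \tag{20}
$$
Let $c=\max\{1,2b/a\}$. For large good $j$, (19) gives $g_{j+1}\le2\bar\rho_j/a$. Together with (20), this yields
$$
W_{j+2}\le W_{j+1}\le c(\bar\rho_j+\bar\rho_{j+1})\le\frac{c}{1-\theta}(W_j-W_{j+2}),
$$
that is, $W_{j+2}\le\frac{c}{c+1-\theta}W_j$.

The sequence $W_j$ is nonincreasing, and good indices occur with bounded gaps by Lemma 3. So $W_j$, and with it $g_j$, decays geometrically. By (9) and (17), $\chi-\chi_*$ decays exponentially. So does $e-e_*$, because $Z$ is Lipschitz. This proves (ii).

*Step 4: the steady state.* The argument for (iii) is that of [11]. Let $\omega=2\pi/D$, and let $\hat\eta_k,\hat e_k$ be the complex Fourier coefficients of $\eta_*,e_*$. By (3), $\omega(\mathrm ikI-\Phi)\hat\eta_k=G\hat e_k$. Since $\Phi$ is skew-symmetric, $G\hat e_k$ is orthogonal to $\ker(\mathrm ikI-\Phi)$. For $|k|\le\ell$, $G^\top$ maps this kernel onto $\mathbb C^p$, so $\hat e_k=0$.

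Next apply Proposition 1(ii) to $\chi_*$ and $\chi_*(\cdot+s)$. Parseval's identity gives
$$
\sum_{|k|>\ell}|\mathrm e^{\mathrm ik\omega s}-1|^2|\hat e_k|^2\le\gamma^2\|w(\cdot+s)-w\|_D^2. \tag{21}
$$
For $|k|>\ell$, the mean of $|\mathrm e^{\mathrm ik\omega s}-1|^2$ over $s\in[0,D/(\ell+1)]$ is at least $2-1/\pi>1$. This proves (15).

If $w$ is absolutely continuous, the right side of (21) is at most $\gamma^2s^2\|\dot w\|_D^2$. Divide by $s^2$ and let $s\to0$. Fatou's lemma gives $\sum_{|k|>\ell}k^2\omega^2|\hat e_k|^2\le\gamma^2\|\dot w\|_D^2$, and the first bound in (16) follows. The second follows from $|e_*(t)|\le\sum_k|\hat e_k|$, the Cauchy–Schwarz inequality and $\sum_{|k|>\ell}k^{-2}\le4/(2\ell+1)$. ∎

Three comments on Theorem 1 are in order.

(i) If $\mathcal D=\{D\}$, then $\tau_j\equiv D$ and the regulator has the form used in [1]. With $\nu=0$ and $\mathcal M$ in place of $M$, Proposition 2 and Theorem 1 recover the conclusion of [1, Theorem 1]. The only added hypothesis is $\Psi\succ0$.

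(ii) The bounds in [1, 4] contain the derivative of the unknown steady-state error. The bounds (15), (16) contain only the exogenous signal and design parameters.

(iii) The proof applies from any cycle onward. If $w$ is replaced at some time by another signal satisfying Assumption 1, the regulator locks onto a period of the new signal without being told of the change.

## 5. The case of noise-free data

The bounds (15), (16) tend to zero as $\ell$ grows, provided that $\kappa$ can be kept fixed. We give conditions for this when $\nu=0$. Partition $A=[A_1\ A_2]$ and $C=[C_1\ C_2]$ according to $Z=\operatorname{col}(x,Q)$.

**Assumption 3.**

(a) There is $P_0\succ0$ such that $\operatorname{He}(A_1P_0)+A_2A_2^\top+P_0RR^\top P_0$ is negative definite on $\ker B^\top$.

(b) There are $c_1\in[0,1)$ and $c_2\ge0$ such that, for every $\varpi\in\mathbb R$ and all complex vectors $d$ and $f=\operatorname{col}(f_x,f_e)$, the equations
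$$
\mathrm i\varpi x=A_1x+A_2d+Bu+f_x,\qquad0=C_1x+C_2d+f_e \tag{22}
$$
have a complex solution $(x,u)$ with $|R^\top x|\le c_1|d|+c_2|f|$.

Condition (a) is the contraction inequality of [1] for the plant alone, with the gain eliminated. Condition (b) says that the nonlinearity sees a gain smaller than one when the error is held at zero. It involves only the imaginary axis, so unstable zeros are allowed.

**Proposition 3.** *Let $\Theta_0=\Theta$ and $\Lambda=0$, and let Assumption 3 hold. There is $\kappa>0$ such that $P\succ0$, $\mathcal L(\tau)\prec0$ is solvable for every $\ell\ge0$ and every $\tau>0$.*

*Proof.* See Appendix C. ∎

**Theorem 2.** *Let Assumption 2 hold with $\nu=0$, let $\Psi\succ0$, and let Assumption 3 hold. There is a constant $\gamma$, depending only on $A,B,C,R$, with the following property. For every compact interval $\mathcal D\subset(0,\infty)$ and every $\ell$, the same dataset yields a regulator for which conclusions (i)–(iv) of Theorem 1 hold with this $\gamma$, for all $w$ satisfying Assumption 1.*

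*In particular, $\|e_*\|_D\to0$ as $\ell\to\infty$ for each such $w$. If $w$ is absolutely continuous with $\|\dot w\|_D<\infty$, then also $\limsup_{t\to\infty}|e(t)|\to0$ as $\ell\to\infty$.*

*Proof.* Lemma 1 gives $\Theta_0=\Theta$ and $\Lambda=0$. Take $\kappa$ from Proposition 3. The covering argument of Proposition 2, with this $\kappa$ fixed, makes (6) feasible on every sufficiently fine partition of $\mathcal D$. Apply Theorem 1. The limits follow from (15), (16) and the uniform continuity of $w$. ∎

The inequalities (6) are strict and $\|\Theta-\Theta_0\|\le\|\Lambda\|$. The same $\gamma$ is therefore attained with noisy data if $\|\Lambda\|$ is small enough. How small it must be depends on $\ell$ and $\mathcal D$.

**Example 1.** The robot arm of [1, Example 1] has the form
$$
\begin{aligned}
\dot x_1&=x_2+w_1,&\dot x_2&=a_1x_1+a_2x_2+a_3x_3+a_4\cos x_1+w_2,\\
\dot x_3&=x_4+w_3,&\dot x_4&=a_5x_1+a_6x_3+a_7x_4+a_8u+w_4,
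\end{aligned}
$$
with $e=x_1+w_e$, $a_3a_8\ne0$ and $R=\operatorname{col}(1,0,0,0)$. Equations (22) give $x_1=-f_e$ and then determine $x_2,x_3,x_4,u$ in turn. So (b) holds with $c_1=0$ and $c_2=1$.

In the coordinates $z_k=C_1A_1^{k-1}x$, $k=1,\dots,4$, the linear part is feedback equivalent to a chain of integrators. Place all its poles at $-s$, with $s\ge1$, and rescale $z_k$ by $s^{1-k}$. This shows that the $H_\infty$ norm from $d$ to $x_1$ is $O(1/s)$, and the bounded real lemma gives (a).

Thus Assumption 3 holds for all parameter values with $a_3a_8\neq0$. Given noise-free data with $\Psi\succ0$, Theorem 2 provides regulators whose error tends to zero as $\ell$ grows, on any compact range of unknown periods. In [1] such a decrease is observed numerically for one known period.

**Example 2.** For $|a|<1$, consider
$$
\dot x_1=x_1+a\sin x_1+x_2+w_1,\qquad\dot x_2=u+w_2,\qquad e=x_2+w_e,
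$$
with $R=\operatorname{col}(1,0)$. The nonlinearity is unmatched, and the zero dynamics $\dot x_1=x_1+a\sin x_1$ are unstable. Condition (a) holds with $P_0=\left[\begin{smallmatrix}1&-2\\-2&5\end{smallmatrix}\right]$, for which it reads $a^2-1<0$. Equations (22) give $x_1=(ad+f_{x,1}-f_e)/(\mathrm i\varpi-1)$, so (b) holds with $c_1=|a|$ and $c_2=\sqrt2$.

## 6. Conclusions and future work

Under a rank condition on the data and the feasibility of (6), harmonic regulation of the plants of [1] does not require the frequencies of the exogenous signal. Past samples remove that signal from the dataset, and a monotone return rule finds its period in closed loop, globally and exponentially. For noise-free data and under Assumption 3, the error can be made arbitrarily small.

The return test assumes exact periodicity and exact measurements. Noise in operation would call for a larger tolerance, which we have not analysed. Output feedback and unknown incommensurate frequencies are other natural questions.

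## Appendix A. Proof of Lemma 1

The matrix $\mathrm e^{Sh}$ is annihilated by a real monic polynomial of degree at most $\delta$ with all its roots on the unit circle. After multiplication by a power of $z-1$, write this polynomial as $\sum_{l=0}^\delta\pi_lz^{\delta-l}$. Then $\pi_0=1$, $\sum_l|\pi_l|\le2^\delta$, and $\sum_l\pi_lw^0((k-l)h)=0$ for all $k$.

Form $V_l$ from the $v_k$ as $\Xi_l$ was formed from the $\xi_k$. By (4),
$$
\sum_{l=0}^\delta\pi_l(\mathcal Y_l-\Theta\Xi_l)=\sum_{l=0}^\delta\pi_lV_l=:V,\qquad\|V\|\le2^\delta\nu.
$$
Since $M\Pi=0$, multiplication by $\Pi$ leaves $(\mathcal Y_0-\Theta\Xi_0)\Pi=V\Pi$. Hence
$$
(\Theta_0-\Theta)\Psi^{1/2}=V\,\Pi\Xi_0^\top\Psi^{-1/2}.
$$
The matrix $\Pi\Xi_0^\top\Psi^{-1/2}$ has orthonormal columns, so the left side has norm at most $2^\delta\nu$. This is (5). ∎

We also justify the claim on the rank condition made in Section 3. Let $\nu=0$ and $\Psi a=0$. Then $a^\top\Xi_0$ lies in the row space of $M$. By (4), there are vectors $b_l$ such that
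$$
a^\top\xi_k+\sum_{l=1}^\delta b_l^\top\xi_{k-l}=s_k,\qquad0\le k<T,
$$
where the sequence $s_k$ satisfies $\sum_l\pi_ls_{k-l}=0$.

Choose $\xi_k=\bar\xi$ for $k\le\delta$. Then $s_0=\dots=s_\delta$, and the recursion makes $s_k$ constant. Let the later samples include $q+m$ linearly independent deviations from $\bar\xi$, each preceded by $\delta$ samples equal to $\bar\xi$. The vector $a$ is orthogonal to each deviation, so $a=0$.

## Appendix B. Proof of Lemma 3

Choose a continuous $D$-periodic function $f\ge0$, not identically zero, that vanishes outside $U+D\mathbb Z$. For $y\in[0,1]$, put
$$
F(x,y)=y(1-y)\,f\big(Dx+(1+y)D_{\max}\big).
$$
This extends to a continuous function that is $1$-periodic in both variables, and
$$
F(jH/D,\sqrt2\,j^2)=\sigma_j(1-\sigma_j)f(t_j).
$$
Since $D_{\max}\ge D$, the number $c=\min_x\int_0^1F(x,y)\,dy$ is positive.

Approximate $F$ uniformly within $c/4$ by a real trigonometric polynomial. The terms that do not depend on $y$ add up to at least $3c/4$ at every $x$. Along $N$ consecutive indices, each remaining term sums to its coefficient times a number of modulus one times
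$$
S_N=\sum_{j=1}^N\mathrm e^{2\pi\mathrm i(l\sqrt2j^2+bj)},\qquad l\in\mathbb Z\setminus\{0\},\ b\in\mathbb R.
$$
Following Weyl [17], expand $|S_N|^2$ and sum the resulting geometric progressions:
$$
|S_N|^2\le N+2\sum_{k=1}^{N-1}\min\big\{N,\ |\sin(2\pi l\sqrt2\,k)|^{-1}\big\}.
$$
The right side does not depend on $b$. It is $o(N^2)$, because the multiples of an irrational number are equidistributed modulo one.

For large $N$, the remaining terms therefore have total average at most $c/4$ in modulus, whatever the first index. The average of $\sigma_j(1-\sigma_j)f(t_j)$ is then at least $c/4$, so some $f(t_j)$ is positive. ∎

## Appendix C. Proof of Proposition 3

We use the projection lemma [18]. Let $\mathfrak q_0$ be a quadratic form on a finite-dimensional space, and let $U,V$ be linear maps on that space. There is a linear map $X$ making $\mathfrak q_0(v)+2\operatorname{Re}\,(XVv)^*Uv$ negative definite if and only if $\mathfrak q_0$ is negative definite on $\ker U$ and on $\ker V$. The Hermitian case follows from the real one by keeping the complex-linear part of $X$.

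*Choice of the constants.* For $\varepsilon\in(0,1)$ and $\beta>0$, set $R_\varepsilon=[R\ \ \sqrt\varepsilon\,C_1^\top]$ and
$$
\mathfrak s(\zeta_1,\mu)=\frac{|A_2^\top\zeta_1+C_2^\top\mu|^2}{1-\varepsilon}+\beta\big(|\zeta_1|^2+|\mu|^2\big).
$$
By Assumption 3, we can fix $\varepsilon$ and $\beta$ so small that
$$
2\zeta_1^\top A_1P_0\zeta_1+|R_\varepsilon^\top P_0\zeta_1|^2+\mathfrak s(\zeta_1,0)<0\quad\text{for }0\ne\zeta_1\in\ker B^\top, \tag{23}
$$
$$
\frac{\bar c_1^{\,2}}{1-\varepsilon}+\beta\bar c_2^{\,2}<1,\qquad\text{where }\bar c_1=c_1+\sqrt\varepsilon\|C_2\|,\quad\bar c_2=c_2+1. \tag{24}
$$
Then fix $\kappa>0$ with $2\kappa^2\max\{1,\|C_2\|^2\}\le\varepsilon\beta$. None of these constants depends on $\ell$ or $\tau$.

*The dual form of (b).* We claim that, for real $\varpi$ and complex $(\zeta_1,\mu,z)\ne0$,
$$
B^\top\zeta_1=0,\quad(A_1^\top-\mathrm i\varpi I)\zeta_1+C_1^\top\mu+R_\varepsilon z=0\quad\Longrightarrow\quad\mathfrak s(\zeta_1,\mu)<|z|^2. \tag{25}
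$$
Take the solution of (22) given by (b) at the frequency $-\varpi$. Since $C_1x=-C_2d-f_e$, it satisfies $|R_\varepsilon^\top x|\le\bar c_1|d|+\bar c_2|f|$. Multiply the two equations by $\zeta_1^*$ and $\mu^*$ and add them:
$$
(A_2^\top\zeta_1+C_2^\top\mu)^*d+\zeta_1^*f_x+\mu^*f_e=z^*R_\varepsilon^\top x.
$$
As $d$ and $f$ are arbitrary, $|A_2^\top\zeta_1+C_2^\top\mu|\le\bar c_1|z|$ and $|(\zeta_1,\mu)|\le\bar c_2|z|$. In particular $z\neq0$, and (24) gives (25).

*Reduction.* Fix $\ell$ and $\tau$, and look for a solution of the form
$$
P=\begin{bmatrix}P_0&P_{12}\\P_{12}^\top&P_{22}\end{bmatrix},\qquad Y=-k_0B^\top E,\qquad K_Q=0.
$$
Write $\zeta=\operatorname{col}(\zeta_1,\zeta_2)$, $\mu=G^\top\zeta_2$ and $x=P_0\zeta_1+P_{12}\zeta_2$. By a Schur complement, $\mathcal L(\tau)\prec0$ means that the form
$$
\begin{aligned}
&2\omega\zeta^\top\mathcal SP\zeta+2(A_1^\top\zeta_1+C_1^\top\mu)^\top x+2(A_2^\top\zeta_1+C_2^\top\mu)^\top d-2k_0|B^\top\zeta_1|^2\\
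&\quad+\beta(|\zeta_1|^2+|\mu|^2)-|d|^2+|R^\top x|^2+\frac{\kappa^2}{\beta}|C_1x+C_2d|^2
\end{aligned}
$$
is negative definite in $(\zeta,d)$.

The last term is at most $\varepsilon|C_1x|^2+\varepsilon|d|^2$. Insert this bound, maximize over $d$, and write $|R_\varepsilon^\top x|^2=\max_z(2z^\top R_\varepsilon^\top x-|z|^2)$. By Finsler's lemma, a large $k_0$ takes care of the directions with $B^\top\zeta_1\ne0$. It thus suffices to find $P\succ0$ such that
$$
\mathfrak q=2(A_1^\top\zeta_1+C_1^\top\mu+R_\varepsilon z)^\top x+2\omega\zeta_2^\top\Phi(P_{12}^\top\zeta_1+P_{22}\zeta_2)+\mathfrak s(\zeta_1,\mu)-|z|^2
$$
is negative definite in $(\zeta_1,\zeta_2,z)$, with $\zeta_1\in\ker B^\top$.

*Choice of $P_{12}$.* Extend $\mathfrak q$ to a Hermitian form, and restrict $\zeta_2$ to $\mathcal V_k=\ker(\Phi^\top-\mathrm ikI)$, $|k|\le\ell$. The term with $P_{22}$ vanishes, and
$$
\mathfrak q=2\operatorname{Re}\,(P_0\zeta_1+P_{12}\zeta_2)^*\big[(A_1^\top-\mathrm ik\omega I)\zeta_1+C_1^\top\mu+R_\varepsilon z\big]+\mathfrak s(\zeta_1,\mu)-|z|^2.
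$$
Where $\zeta_2=0$, this form is negative definite by (23). Where the square bracket vanishes, it is negative definite by (25), because $\zeta_2\mapsto\mu$ is injective on $\mathcal V_k$. The projection lemma gives a restriction of $P_{12}$ to $\mathcal V_k$ that makes the form negative definite.

Choose these restrictions for $k=0,\dots,\ell$, with a real one for $k=0$, and define them on $\mathcal V_{-k}$ by conjugation. This yields a real matrix $P_{12}$.

*Choice of $P_{22}$.* By (23), $\mathfrak q$ is strictly concave in $(\zeta_1,z)$. Its maximum over these variables is
$$
\zeta_2^*\big(\Sigma+\omega\operatorname{He}(\Phi P_{22})\big)\zeta_2,
$$
where $\Sigma$ is real, symmetric, independent of $P_{22}$, and negative definite on each $\mathcal V_k$.

Let $\Sigma(t)=\mathrm e^{\Phi t}\Sigma\,\mathrm e^{\Phi^\top t}$. Its mean $\bar\Sigma$ over $[0,2\pi]$ is the block-diagonal part of $\Sigma$ with respect to the orthogonal spaces $\mathcal V_k$. Hence $\bar\Sigma\prec0$. Set
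$$
P_{22}=k_1I+\frac1{2\pi\omega}\int_0^{2\pi}(2\pi-t)\,\Sigma(t)\,dt.
$$
Since $\Phi$ is skew-symmetric, integration by parts gives $\omega\operatorname{He}(\Phi P_{22})=\bar\Sigma-\Sigma$ for every $k_1$. So $\mathfrak q$ is negative definite, and $P\succ0$ for large $k_1$. ∎
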